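# FACETING THE MODE: DIMENSION-FREE POLYHEDRA FOR LOG-CONCAVE MEASURES AND POLYNOMIAL-SAMPLE FAULT DETECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Negative-sampling anomaly detection has finite-sample certificates when each operating mode is an axis-aligned box (Anonymous, 2027). General convex modes look out of reach, since estimating one in dimension $D$ takes $e^{\Omega(D)}$ samples. We show that detecting its sensor faults takes only polynomially many.

*Constructions:* for every log-concave measure and every convex set, some polyhedron with $\delta^{-O(1/\varepsilon^2)}$ facets lies between the set and its $(1+\varepsilon)$-dilate, up to measure $\delta$. The bound does not involve the dimension. It follows from a sparsification theorem for suprema of arbitrary log-concave processes.

*Algorithms:* from $D^{O(1/\varepsilon^2)}$ positives and as many synthetic negatives, we learn a detector that accepts almost every normal state and rejects **every** single-sensor corruption of that state lying at depth $\varepsilon$. For fixed $\varepsilon$, each such alarm lists $O(\log D)$ sensors, one of which is the faulty one.

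*Limits:* the exponent of the sparsification theorem is optimal up to a constant, jointly in $\varepsilon$ and $\delta$. Every detector with the above guarantee needs $D^{\Omega(1/\varepsilon)}$ positives.

## 1 INTRODUCTION

The safe value of one sensor usually depends on the others. An exhaust temperature that is ordinary at full thrust signals damage at idle. A box of per-sensor limits misses such a fault, because no reading has left its own range. A convex operating region can express the coupling.

*Sampling the Shell* (Anonymous, 2027) analyzes detectors trained against synthetic negatives (Sipple, 2020). It measures a fault by its sup-norm depth outside the normal region, shows that negatives add no information about that region, and certifies a detector for box modes. Its test faults push one sensor of a normal state past a wall. It leaves convex modes open.

There are two obstacles. First, a convex mode may have exponentially many walls and cannot be estimated in volume from fewer than exponentially many samples (Kur et al., 2019). Second, watching $D$ sensors at once calls for an error probability of about $\delta=1/D$ per sensor. A dimension-free approximation of size $\exp(1/\delta)$ is then exponential in $D$ again. We need a size that is *polynomial in $1/\delta$*, for modes with arbitrary dependence among sensors.

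We prove that such approximations always exist.

- **Limits** (§3). Monitoring a convex mode requires $D^{\Omega(1/\varepsilon)}$ positives, whatever negatives are used (Theorem 3.3). Sparsifiers require $\delta^{-\Omega(1/\varepsilon^2)}$ pieces, even in Gaussian space (Proposition 3.4).
- **Constructions** (§4). Under every log-concave law, $\delta^{-O(1/\varepsilon^2)}$ pieces suffice (Theorem 4.4, the main result). This gives dimension-free polyhedral approximation of all convex sets (Corollary 4.5).
- **The detector** (§5). Polynomially many samples certify all faults on a bounded number of sensors simultaneously. Several separated convex modes are allowed, and no clustering is supplied (Theorem 5.1).

## 2 BACKGROUND AND RELATED WORK

A probability measure on $\mathbb R^D$ is *log-concave* if it has a log-concave density on the affine hull of its support. Uniform laws on convex bodies are examples. The class is closed under products and marginals. We write $\mathrm{KL}$ for relative entropy, $I$ for mutual information, $d_\infty$ for sup-norm distance, and $C,c$ for positive absolute constants.

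**Definition 2.1 (Width and sparsifiers).** Let $X\sim\mu$, and let $(v_i)$ be a countable family of affine functions with $f=\sup_i v_i$ finite almost surely. The *width* of the family on a set $E$ of positive measure is
$$w_E=\mathbb E\Big[\sup_i\big(v_i(X)-v_i(\bar x)\big)\,\Big|\,X\in E\Big],\qquad \bar x=\mathbb E[X\mid X\in E].$$
An *$(\varepsilon,\delta)$-sparsifier of size $m$* is a function $g=\max_{j\le m}(v_{i_j}+c_j)$, with $c_j\in\mathbb R$, such that $\mu(|f-g|>\varepsilon)\le\delta$.

The closest result is for Gaussian $\mu$. De, Nadimpalli, O'Donnell & Servedio (2024) introduced shifted sparsifiers and obtained mean error $\varepsilon$ with size doubly exponential in $1/\varepsilon$. We recall that Nadimpalli (2026) improved the size to $\exp(O(1/\varepsilon^2))$ for $L^2$ error. Chebyshev's inequality turns such a bound into size $\exp(O(1/(\varepsilon^2\delta)))$ in Definition 2.1. Theorem 4.4 replaces $1/\delta$ by $\log(1/\delta)$ and holds for all log-concave measures.

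Our main imported tool is the combination of entropy interpolation and label resampling that Zhang (2026), following Hu et al. (2026), used to compare weak and strong moments. Lemma 4.1 is a symmetric form of Zhang's Proposition 2.2, with the same method of proof. We also use Poisson selection (Maddison et al., 2014; Li & El Gamal, 2018) and Maurey's sampling argument (Pisier, 1981). The new step is Proposition 4.2, which converts a comparison of expectations into a function that lies below $f$ with exponentially small exceptions.

Among related results, junta theorems approximate sup-norm Lipschitz functions under product measures (Austin, 2016; Bouyrie, 2017). They bound the number of relevant coordinates, which does not by itself give a short description of the function. If no geometric slack is allowed, even a Euclidean ball needs $\exp(\Omega(\sqrt D))$ facets under Gaussian measure (De, Nadimpalli & Servedio, 2024). Our training loop repeatedly intersects hypotheses, as in the positive-only learner of Lee et al. (2025). Our sample lower bound uses random caps in the manner of Nazarov (2003).

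## 3 THE LIMITS OF MONITORING CONVEX MODES

### 3.1 Setting and guarantee

**Assumption 3.1 (Convex modes (C)).** Let $B=[0,1]^D$. The modes $\mathcal N_1,\dots,\mathcal N_K\subseteq B$ are closed and convex, with pairwise $d_\infty$-distance at least $\Delta>0$. Put $\Delta=\infty$ if $K=1$. The normal law $P$ is a mixture of laws $P_k$ supported on $\mathcal N_k$. Each satisfies $P_k\le\kappa\mu_k$ for some log-concave probability measure $\mu_k$ on $B$.

The modes, their weights and the measures $\mu_k$ are unknown. Taking $\mu_k$ uniform on a box recovers the flat box model of Anonymous (2027). No lower bound on the volume of a mode is assumed.

**Definition 3.2 (Sensor faults; guarded states).** For $1\le s\le D$, an *$(s,\varepsilon)$-fault* of $x\in\mathcal N_k$ is a point $x'\in B$ that differs from $x$ in at most $s$ coordinates and satisfies
$$d_\infty(x',\mathcal N_k)\ge\varepsilon,\qquad \|x'-x\|_\infty\le\Delta-\varepsilon .$$
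A region $\widehat{\mathcal N}$ *guards* $x$ if it contains $x$ and contains no $(s,\varepsilon)$-fault of $x$.

The second inequality keeps the fault away from other modes, and is void for a single mode. The corrupted sensors and their values may be chosen after seeing both $x$ and the detector.

### 3.2 Two lower bounds

**Theorem 3.3 (The degree must grow with the resolution).** *Let $s=1$, $0<\varepsilon\le1/30$ and $D\ge D_0(\varepsilon)$. A procedure receives $M$ uniform samples from an unknown convex polytope $\mathcal N\subseteq B$, and may generate negatives in any way. Suppose that for every $\mathcal N$ its output guards a fresh uniform point with probability at least $1-10^{-4}$, over both the training and the point. Then $M\ge D^{c/\varepsilon}$.*

The second bound identifies the best possible size of a sparsifier.

**Proposition 3.4 (Sparsifiers cannot be smaller).** *For $0<\varepsilon\le1/100$ and $0<\delta\le1/16$ there are a standard Gaussian measure and a family of width at most one on the whole space, all of whose $(\varepsilon,\delta)$-sparsifiers have size at least $\delta^{-c/\varepsilon^2}$.*

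## 4 THREE BUILDING BLOCKS

We build the sparsifier in rounds. Each round takes the set $A$ on which the current approximation is too low. It repairs a constant fraction of $A$ and almost never overshoots $f$ anywhere.

For the three blocks, fix a log-concave $\mu$, a finite family $(v_i)$, and numbers $p\ge1$ and $0<\eta\le1/4$. Fix sets $A,E$ of measure at least $e^{-p}$, with $w_E\le1$. Write $\mu_A,\mu_E$ for the conditioned measures, and put
$$\beta=p/\eta^2,\qquad \lambda=p/(3\eta).$$
Let $\rho$ be the law of the least index attaining $f(X)$ when $X\sim\mu_A$. Sums over labels run over the support of $\rho$.

**(B1) Information budgets.** For a probability measure $\nu$ with bounded density relative to $\mu$, define
$$R_\nu(b)=\max\{\mathbb E\,v_L(X):\ X\sim\nu,\ L\sim\rho,\ I(L;X)\le b\},$$
$$G_\nu(b)=R_\nu(\infty)-R_\nu(b),\qquad \ell_\nu=\min_{b\ge0}\{G_\nu(b)+b/\beta\}.$$
Thus $G_\nu(b)$ is the payoff forgone by using only $b$ nats to choose a label. The quantity $\ell_\nu$ is the total loss when each nat costs $1/\beta$. We abbreviate the subscripts $\mu_A,\mu_E$ to $A,E$.

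**Lemma 4.1 (Forgone payoffs are comparable).** *If $h\ge\mathrm{KL}(\nu_0\|\mu)+\mathrm{KL}(\nu_1\|\mu)$, then for all $b\ge0$ and $t>0$,*
$$G_{\nu_0}(b+t+h)\le(1+h/t)\,G_{\nu_1}(b).$$

**(B2) A soft minorant.** Replacing the maximum by a soft maximum can lose a constant amount, far more than $\eta$. Lemma 4.1 implies that every law of moderate relative entropy loses almost as much as $\mu_A$ does. So the loss can be added back, provided it is divided correctly among the labels.

**Proposition 4.2 (The loss can be added back).** *There are shifts $u_i=v_i+c_i$, with $\sum_i\rho_ic_i=\ell_A-4\eta$, such that*
$$\bar g=\frac1\beta\log\sum_i\rho_ie^{\beta u_i}\qquad\text{satisfies}\qquad \mathbb E_\mu\, e^{\lambda(\bar g-f)}\le1 .$$

**(B3) Poisson thinning.** A label carrying $O(\beta)$ nats can be selected from a random list of length $e^{O(\beta)}$. This turns the soft maximum into a short hard one.

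**Proposition 4.3 (One round).** *There is a maximum $g_A$ of at most $20e^{16\beta}$ shifted members of the family such that*
$$\mu_A(g_A\ge f-44\eta)\ge\tfrac18,\qquad \mu(g_A>f+44\eta)\le40e^{-7p}.$$

After $O(p)$ rounds we obtain the main result.

**Theorem 4.4 (Optimal sparsification of log-concave suprema).** *Let $\mu$ be any log-concave probability measure on $\mathbb R^D$, and let $0<\varepsilon\le1$ and $0<\delta\le1/2$. Suppose a family as in Definition 2.1 has $w_E\le1$ for some set $E$ with $\mu(E)\ge\delta$. Then it has an $(\varepsilon,\delta)$-sparsifier of size at most*
$$\delta^{-C/\varepsilon^2}.$$

The width needs to be controlled on just one set of measure $\delta$. For the gauge of a convex set, that set can be the convex set itself, and the hypothesis then holds automatically.

**Corollary 4.5 (Dimension-free polyhedral approximation).** *Let $\mu,\varepsilon,\delta$ be as above. Let $\mathcal K$ be any closed convex set of positive measure, and let $o=\mathbb E[X\mid X\in\mathcal K]$. There is an intersection $\mathcal P$ of at most $\delta^{-C/\varepsilon^2}$ halfspaces such that*
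$$\mu(\mathcal K\setminus\mathcal P)+\mu\Big(\mathcal P\setminus\big(o+(1+\varepsilon)(\mathcal K-o)\big)\Big)\le\delta .$$

**Remark 4.6 (Reading the bound).** At fixed $\varepsilon$, placing a polyhedron exactly between a convex body and its dilate can require $e^{\Omega(D)}$ facets. Once an exceptional set of measure $\delta$ is allowed, $\log(1/\delta)$ takes the place of the dimension. No symmetry, smoothness or isotropy is needed.

## 5 THE DETECTOR AND ITS CERTIFICATE

Let $0<\varepsilon,\alpha\le1/2$, and set
$$\Lambda=\frac{K\kappa}{\alpha}\Big(\frac D\varepsilon\Big)^s,\qquad \gamma=\frac{\varepsilon}{10},\qquad \omega=\Big(\frac\gamma D\Big)^s,\qquad \zeta=\frac{\alpha\omega}4,\qquad \xi=\frac{\alpha\zeta}6 .$$
For a sufficiently large absolute constant $C_1$, put
$$F=\lceil\Lambda^{C_1/\varepsilon^2}\rceil,\qquad r=\lceil2\gamma^{-2}\log(8KF/\xi)\rceil=O(\varepsilon^{-4}\log\Lambda).$$
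Let $\mathcal G$ be the class of scores
$$x\longmapsto\min_{k\le K}\ \max_{j\le F}\ (a_{kj}\cdot x+c_{kj}),$$
where each $a_{kj}$ has $\ell_1$-norm at most one and at most $r$ nonzero entries. These scores are 1-Lipschitz for $d_\infty$.

> **Algorithm 1** Faceted detector with sensor-resampling negatives
>
> **Require:** $M$ positives, with empirical law $\widehat P$.
> 1. From each positive make one negative: choose $s$ sensors uniformly at random and redraw their values uniformly from $[0,1]$. Let $\widehat Q$ be the empirical law of the negatives.
> 2. Set $g\equiv-\infty$.
> 3. While some $g'\in\mathcal G$ has $\widehat P(g'>0)\le2\xi$ and $\widehat Q(g\le\gamma<g')\ge\zeta$, replace $g$ by $\max(g,g')$.
> 4. **Return** $\widehat{\mathcal N}=\{x\in B:g(x)\le0\}$.

If $x'$ raises an alarm, some selected $g'$ is positive at $x'$. So each of its $K$ groups contains an affine piece that is positive there. Choose one per group, and call the sensors appearing in these pieces the *suspects*.

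**Theorem 5.1 (Polynomial-sample certificate for convex modes).** *Assume (C), and let $M\ge\Lambda^{C/\varepsilon^2}$. With probability at least $1-\alpha$ over the training:*

*(i) (Detection.) The region $\widehat{\mathcal N}$ guards a fresh $X\sim P$ with probability at least $1-\alpha$.*

*(ii) (Attribution.) Every $(s,\varepsilon)$-fault of a guarded state has at most $Kr$ suspects, and they include a corrupted sensor.*

For uniform data on one convex mode, single-sensor faults and a fixed small $\alpha$, the optimal number of positives therefore lies between $D^{c/\varepsilon}$ and $D^{C/\varepsilon^2}$ for large $D$.

## 6 CONCLUSIONS AND FUTURE WORK

Under a log-concave law, at fixed resolution, every convex set is approximated by a polyhedron whose size is polynomial in the inverse error probability. As a result, convex modes can be monitored with polynomially many samples even though they cannot be estimated with that many.

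**Limitations.** Theorem 5.1 bounds samples only. We have no polynomial-time implementation of line 3 of Algorithm 1. The constants are large, and we report no experiments. The exponent $1/\varepsilon^2$ is proved optimal for Theorem 4.4, but not for Corollary 4.5 or Theorem 5.1. Efficient training, the exact sample exponent and overlapping modes remain open.

## REFERENCES

L. Ambrosio, N. Gigli, and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser, 2008.

Anonymous. Sampling the shell: From exponential to constant sample complexity in negative-sampling anomaly detection. Submitted to ICLR, 2027.

T. Austin. On the failure of concentration for the $\ell_\infty$-ball. *Israel J. Math.*, 2016. arXiv:1309.3315.

R. Bouyrie. An unified approach to the Junta theorem for discrete and continuous models. arXiv:1702.00753, 2017.

A. De, S. Nadimpalli, R. O'Donnell, and R. Servedio. Sparsifying suprema of Gaussian processes. Preprint, 2024.

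A. De, S. Nadimpalli, and R. Servedio. Gaussian approximation of convex sets by intersections of halfspaces. In *FOCS*, 2024.

X. Hu, H. Wang, and X. Wu. Majorizing measures for canonical processes with log-concave tails. arXiv:2609.13959, 2026.

G. Kur, Y. Dagan, and A. Rakhlin. Optimality of maximum likelihood for log-concave density estimation and bounded convex regression. Preprint, 2019.

J. H. Lee, A. Mehrotra, and M. Zampetakis. Smoothed analysis of learning from positive samples. arXiv:2504.10428, 2025.

C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inform. Theory*, 2018.

C. Maddison, D. Tarlow, and T. Minka. A* sampling. In *NeurIPS*, 2014.

R. McCann. A convexity principle for interacting gases. *Adv. Math.*, 1997.

S. Nadimpalli. Optimal sparsification of Gaussian processes. Preprint, 2026. Cited from memory; not used in any proof.

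F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In *Geometric Aspects of Functional Analysis*, 2003.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

J. Sipple. Interpretable, multidimensional, multimodal anomaly detection with negative sampling for detection of device failure. In *ICML*, 2020.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

H. Zhang. Weak and strong moments of log-concave measures. arXiv:2611.18867, 2026.

## A PROOFS FOR SECTION 3

### A.1 Proof of Theorem 3.3

We take a product of many blocks with random walls. A typical state admits a fault behind some wall whose presence the sample cannot reveal.

*Choosing a scale.* Put
$$J=\lfloor1/(30\varepsilon)\rfloor,\qquad n=\lfloor (J/2)\log_2D\rfloor,\qquad m=\lfloor D/(n+1)\rfloor .$$
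For $a\in\{\pm1\}^n$ and $y\in[0,1]^n$, let $u_a(y)=a\cdot(2y-\mathbf 1)/n$. For $0\le l\le J$, let $\theta_l=1/5+6\varepsilon l\le2/5$, and let $n_l(y)$ count the $a$ with $u_a(y)\ge\theta_l$.

On at least half of the cube, $\max_au_a(y)\ge1/2$, so that $1\le n_J(y)\le n_0(y)\le2^n$. Each such $y$ has an $l<J$ with $n_{l+1}(y)\ge2^{-n/J}n_l(y)$. By pigeonholing, there are fixed integers $l,b$ and a set $Y$ of volume at least $1/(2J(n+1))$ on which this inequality holds and $2^b\le n_l(y)<2^{b+1}$.

Set $q=2^{-b-2}$ and $\sigma=q\int_Yn_{l+1}(y)\,dy$. Then $qn_l\le1/2$ on $Y$, and for $D\ge D_0(\varepsilon)$,
$$m\sigma\ge\frac{m\,D^{-1/2}}{8J(n+1)}\ge\frac4\varepsilon. \tag{1}$$

*The random mode.* For $W\subseteq\{\pm1\}^n$, define
$$\varphi_W(y)=\tfrac12\max_{a\in W}(u_a(y)-\theta_l)_+,\qquad \mathcal K_W=\{(y,z)\in[0,1]^{n+1}:z+\varphi_W(y)\le1\},$$
with $\varphi_\emptyset=0$. The function $\varphi_W$ is convex, 1-Lipschitz for $d_\infty$, and at most $1/2$. Hence $1/2\le\mathrm{vol}\,\mathcal K_W\le1$.

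Draw $W_1,\dots,W_m$ by including each $a$ in each set independently with probability $q$. Let $\mathcal N=\prod_j\mathcal K_{W_j}$, with any leftover coordinates free in $[0,1]$. Let $X$ be a fresh uniform point of $\mathcal N$, with blocks $(y_j,z_j)$. Let $X^{(j)}$ be $X$ with $z_j$ redrawn uniformly from $[1-\varepsilon,1]$. Write $\alpha=10^{-4}$, and suppose for contradiction that $M\le\frac12e^{n/50}$.

*Many modified points must be rejected.* Let $S_j$ indicate the event that $y_j\in Y$, exactly one $a\in W_j$ has $u_a(y_j)\ge\theta_l$, and this $a$ has $u_a(y_j)\ge\theta_{l+1}$.

If $S_j=1$, then $\varphi_{W_j}(y_j)\ge3\varepsilon$. The 2-Lipschitz function $z+\varphi_{W_j}(y)-1$ is then at least $2\varepsilon$ at $X^{(j)}$. So $X^{(j)}$ is a $(1,\varepsilon)$-fault of $X$.

Given $W_j$, the density of $y_j$ is at least $1/2$. Also $(1-q)^{n_l}\ge1/2$ on $Y$. Thus $\mathbb ES_j\ge\sigma/4$. The $S_j$ are independent, so by (1) their sum $S$ satisfies $\mathbb ES^2\le2(\mathbb ES)^2$. Applying Cauchy–Schwarz on the event that $X$ is not guarded gives
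$$\sum_j\mathbb E\big[S_j\mathbf 1\{X^{(j)}\notin\widehat{\mathcal N}\}\big]\ge(1-\sqrt{2\alpha})\,\frac{m\sigma}4. \tag{2}$$

*Rejecting them causes false alarms.* In the $j$th term of (2), sum over the unique $a$ and replace $W_j$ by $W'=W_j\setminus\{a\}$. This has three effects.

- The prior weight of $W_j$ is $q/(1-q)\le2q$ times that of $W'$.
- The modified block lies in $\mathcal K_{W'}$, since $\varphi_{W'}(y_j)=0$. Its density is at most $2/\varepsilon$ times the uniform density on $\mathcal K_{W'}$.
- By Hoeffding's inequality, $\mathrm{vol}\{u_a\ge1/5\}\le e^{-n/50}$. So the training law under $W_j$ is at most $(1+e^{-n/50})^M\le2$ times the training law under $W'$.

The left side of (2) is therefore at most $\mathbb E[T\mathbf 1\{X\notin\widehat{\mathcal N}\}]$, where
$$T=\sum_jT_j,\qquad T_j=\frac{8q}\varepsilon\,n_{l+1}(y_j)\,\mathbf 1\{y_j\in Y,\ z_j\ge1-\varepsilon\}.$$
The $T_j$ are independent, with $T_j\le4/\varepsilon$ and $\mathbb ET_j\le16\sigma$. By (1), $\mathbb ET^2\le272(m\sigma)^2$. Cauchy–Schwarz now gives $(1-\sqrt{2\alpha})/4\le17\sqrt\alpha$, which is false. Hence $M>\frac12e^{n/50}\ge D^{c/\varepsilon}$. ∎

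### A.2 Proof of Proposition 3.4

Let $n=\lfloor\log(1/\delta)/(64\varepsilon^2)\rfloor\ge400$, and let $X$ be standard Gaussian in $\mathbb R^n$. Take the functions $a\cdot x$, with $a$ in a countable dense subset of the sphere of radius $n^{-1/2}$. Then $f(x)=|x|/\sqrt n$, and the width is at most one.

Let $g$ be a sparsifier with slopes $a_1,\dots,a_m$ and exceptional set $Z$. Put $X'=(1+4\varepsilon)X$. The relative entropy of $X'$ with respect to $X$ is at most $16n\varepsilon^2$. Data processing gives
$$\mathbb P(X'\in Z)\le\frac{16n\varepsilon^2+\log2}{\log(1/\delta)}\le\frac12 .$$
Chebyshev's inequality gives $\mathbb P(f(X)<3/4)\le1/16$. So with probability at least $3/8$, neither point lies in $Z$ and $f(X)\ge3/4$. On that event,
$$4\varepsilon\max_ja_j\cdot X\ \ge\ g(X')-g(X)\ \ge\ 4\varepsilon f(X)-2\varepsilon\ \ge\ \varepsilon .$$
Each $a_j\cdot X$ exceeds $1/4$ with probability at most $e^{-n/32}$. Thus $m\ge\frac38e^{n/32}\ge\delta^{-c/\varepsilon^2}$. ∎

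## B PROOFS FOR SECTION 4

We use the following standard theorem.

**Displacement convexity** (McCann, 1997; Ambrosio et al., 2008, §9.4). *Let $\mu$ be log-concave, and let $P_0,P_1$ have finite second moments and finite entropy relative to $\mu$. There is a coupling $X_0\sim P_0$, $X_1\sim P_1$ whose midpoint $Z=(X_0+X_1)/2$ satisfies*
$$\mathrm{KL}(\mathrm{law}(Z)\|\mu)\le\tfrac12\mathrm{KL}(P_0\|\mu)+\tfrac12\mathrm{KL}(P_1\|\mu).$$

We apply it only to laws with bounded density relative to $\mu$. These have moments of all orders.

A coupling of $\nu$ and $\rho$ is described by finitely many functions $\pi(i\mid\cdot)$, which range over a weakly compact convex subset of a product of copies of $L^2(\nu)$. On this set the payoff is continuous and linear, and mutual information is convex and lower semicontinuous. So the extrema in (B1) are attained. The function $R_\nu$ is nondecreasing, concave, and constant beyond the entropy of $\rho$. Moreover,
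$$\max_{X\sim\nu,\ L\sim\rho}\Big\{\mathbb Ev_L(X)-\frac{I(L;X)}\beta\Big\}=R_\nu(\infty)-\ell_\nu. \tag{3}$$
We always have $R_\nu(\infty)\le\mathbb E_\nu f$. Equality holds for $\nu=\mu_A$, by the choice of $\rho$.

### B.1 Proof of Lemma 4.1

Take an optimal coupling $(L,X_0)$ for $\nu_0$ at budget $b+2t+h$, and an optimal coupling $(L,X_1)$ for $\nu_1$ at budget $b$. Given $L=i$, couple $X_0$ and $X_1$ by displacement convexity, and let $Z$ be their midpoint.

For any random vector $V$, the chain rule says
$$\sum_i\rho_i\,\mathrm{KL}(\mathrm{law}(V\mid L=i)\|\mu)=I(L;V)+\mathrm{KL}(\mathrm{law}(V)\|\mu).$$
Applying it to $X_0$, $X_1$ and $Z$ gives
$$I(L;Z)\le\tfrac12\big((b+2t+h)+b+h\big)=b+t+h.$$

Draw $L'$ from the law of $L$ given $Z$, conditionally independently of $(X_0,X_1)$. Then $(L',Z)$ has the law of $(L,Z)$. In particular $L'\sim\rho$, and data processing gives $I(L';X_j)\le b+t+h$ for $j=0,1$. Since each $v_i$ is affine,
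$$\mathbb Ev_L(X_0)+\mathbb Ev_L(X_1)=2\mathbb Ev_L(Z)=2\mathbb Ev_{L'}(Z)=\mathbb Ev_{L'}(X_0)+\mathbb Ev_{L'}(X_1).$$
The right side is at most $R_{\nu_0}(b+t+h)+R_{\nu_1}(b+t+h)$. Rearranging, and then using concavity of $R_{\nu_1}$,
$$\begin{aligned}R_{\nu_0}(b+2t+h)-R_{\nu_0}(b+t+h)&\le R_{\nu_1}(b+t+h)-R_{\nu_1}(b)\\&\le(1+h/t)\big(R_{\nu_1}(b+t)-R_{\nu_1}(b)\big).\end{aligned}$$
Sum this inequality over the budgets $b,b+t,b+2t,\dots$. Both sides telescope. ∎

### B.2 Proof of Proposition 4.2

*Step 1: comparing losses.* We have $G_E(0)\le w_E\le1$, because $R_E(0)=\sum_i\rho_iv_i(\bar x)$. Both $\mu_A$ and $\mu_E$ have relative entropy at most $p$. Lemma 4.1 with $b=0$ and $t=h=2p$ therefore gives
$$G_A(4p)\le2,\qquad\text{and hence}\qquad \ell_A\le2+4p/\beta\le3. \tag{4}$$

Let $\nu$ have bounded density. Put $h=p+\mathrm{KL}(\nu\|\mu)$ and $t=p/\eta\ge4p$. By Lemma 4.1 and (4), for every $b\ge0$,
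$$G_\nu(b)\ge\frac t{t+h}\,G_A(b+t+h)\ge G_A(b+t+h)-\frac{2h}t .$$
Add $b/\beta$ and minimize over $b$. This yields $\ell_A\le\ell_\nu+2h/t+(t+h)/\beta$. Substituting the parameters,
$$\ell_A\le\ell_\nu+4\eta+\frac{\mathrm{KL}(\nu\|\mu)}\lambda. \tag{5}$$

*Step 2: dividing the loss among the labels.* For a vector $\psi=(\psi_i)$, define
$$g_\psi=\frac1\beta\log\sum_i\rho_ie^{\beta(v_i-\psi_i)},\qquad \Psi(\psi)=\frac1\lambda\log\mathbb E_\mu e^{\lambda(g_\psi-f)}+\sum_i\rho_i\psi_i .$$
Since $g_\psi-f$ is bounded above, $\Psi$ is finite and differentiable. It is unchanged when a constant is added to every $\psi_i$.

Keeping a single term in $g_\psi$ shows that $\Psi(\psi)\ge\sum_i\rho_i\psi_i-\min_i\psi_i-C'$, with $C'$ finite and independent of $\psi$. Thus $\Psi$ is coercive on the hyperplane $\sum_i\rho_i\psi_i=0$. It has a global minimizer $\psi$ in that hyperplane.

Define a law $\nu$ and a labeling rule $\pi$ by
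$$d\nu\propto e^{\lambda(g_\psi-f)}\,d\mu,\qquad \pi(i\mid x)=\rho_i\,e^{\beta(v_i(x)-\psi_i-g_\psi(x))}.$$
The density of $\nu$ is bounded. The equation $\partial_i\Psi=0$ reads $\mathbb E_\nu\pi(i\mid X)=\rho_i$, so $\pi$ couples $\nu$ with $\rho$. Its mutual information is $\beta\,\mathbb E[v_L(X)-g_\psi(X)]$. By (3),
$$\mathbb E_\nu g_\psi=\mathbb Ev_L(X)-\frac{I(L;X)}\beta\le\mathbb E_\nu f-\ell_\nu .$$
Using the definition of $\nu$, and then (5),
$$\Psi(\psi)=\mathbb E_\nu(g_\psi-f)-\frac{\mathrm{KL}(\nu\|\mu)}\lambda\le-\ell_\nu-\frac{\mathrm{KL}(\nu\|\mu)}\lambda\le-\ell_A+4\eta .$$

Take $c_i=-\psi_i+\ell_A-4\eta$. Then $\bar g=g_\psi+\ell_A-4\eta$, and both claims follow. ∎

### B.3 Proof of Proposition 4.3

*Step 1: most labels are accurate and carry little information.* Let $(X,L)$ attain (3) for $\mu_A$, with conditional law $\pi$. Put
$$\iota(x,i)=\log\frac{\pi(i\mid x)}{\rho_i},\qquad U(x,i)=u_i(x)-\frac{\iota(x,i)}\beta-f(x).$$
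In this step, expectations are under this coupling.

By (3), $\mathbb Ev_L-\mathbb E\iota/\beta=\mathbb Ef-\ell_A$. Since $\mathbb Ec_L=\ell_A-4\eta$, we obtain $\mathbb EU=-4\eta$.

Since $v_L\le f$, the same identity and (4) give $\mathbb E\iota\le3\beta$. Also $\mathbb E\iota_-\le\mathbb Ee^{-\iota}\le1$. Hence $\mathbb E\iota_+\le4\beta$.

To bound $\mathbb EU_+$, write
$$U=(\bar g-f)+H/\beta,\qquad H=\beta(u_L-\bar g)-\iota .$$
The definition of $\bar g$ gives $\mathbb Ee^H\le1$, so $\mathbb EH_+/\beta\le1/\beta\le\eta$. The Gibbs variational inequality and Proposition 4.2 give
$$\lambda\,\mathbb E(\bar g-f)_+\le\mathrm{KL}(\mu_A\|\mu)+\log\mathbb E_\mu e^{\lambda(\bar g-f)_+}\le p+\log2\le2p.$$
Thus $\mathbb EU_+\le7\eta$, and therefore $\mathbb EU_-\le11\eta$.

Call a pair $(x,i)$ with $\pi(i\mid x)>0$ *good* if $U(x,i)\ge-44\eta$ and $\iota(x,i)\le16\beta$. Two applications of Markov's inequality show that $(X,L)$ is good with probability at least $1/2$.

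*Step 2: the random list.* Take a Poisson process of pairs $(\tau,i)$, with $0<\tau\le e^{16\beta}$ and intensity $d\tau\otimes\rho$. Define
$$g_A(x)=\max_{(\tau,i)}\Big\{u_i(x)-\frac{\log\tau}\beta\Big\}.$$

Fix $x$. Consider the points of the process with $(x,i)$ good and $\tau\le e^{\iota(x,i)}$. Their number is Poisson with mean $\pi(\text{good}\mid x)\le1$. So one exists with probability at least half of this mean. Any such point gives $g_A(x)\ge f(x)-44\eta$. Averaging over $x$,
$$\mathbb E\,\mu_A(g_A\ge f-44\eta)\ge\tfrac14. \tag{6}$$

In the other direction, the expected number of points whose piece exceeds $\bar g(x)+22\eta$ at $x$ is at most
$$\sum_i\rho_ie^{\beta(u_i(x)-\bar g(x)-22\eta)}=e^{-22\beta\eta}\le e^{-7p}.$$
Proposition 4.2 gives $\mu(\bar g>f+22\eta)\le e^{-22\lambda\eta}\le e^{-7p}$. Therefore
$$\mathbb E\,\mu(g_A>f+44\eta)\le2e^{-7p}. \tag{7}$$

By (6), the first inequality of the proposition holds with probability at least $1/7$. By (7), the second fails with probability at most $1/20$. The list has more than $20e^{16\beta}$ points with probability at most $1/20$. Since $1/7>1/10$, some realization meets all three requirements. ∎

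### B.4 Proofs of Theorem 4.4 and Corollary 4.5

*Proof of Theorem 4.4.* First let the family be finite. Put $p=\log(2/\delta)\ge\log4$ and $\eta=\varepsilon/44$.

Start with $A=\mathbb R^D$. While $\mu(A)>e^{-p}$, apply Proposition 4.3 and remove $\{g_A\ge f-\varepsilon\}$ from $A$. Each round multiplies $\mu(A)$ by at most $7/8$, so there are at most $9p$ rounds.

Let $g$ be the maximum of all the functions produced. Then
$$\mu(g<f-\varepsilon)\le e^{-p}=\delta/2,\qquad \mu(g>f+\varepsilon)\le360p\,e^{-7p}\le\delta/2 .$$
Its size is at most $180p\exp(16\cdot44^2p/\varepsilon^2)\le\delta^{-C/\varepsilon^2}$.

For a countable family, choose a finite subfamily whose maximum is within $\varepsilon/2$ of $f$ outside measure $\delta/2$. Its width on $E$ is no larger. Apply the finite case with parameters $\varepsilon/2$ and $\delta/2$. ∎

*Proof of Corollary 4.5.* If $\mu(\mathcal K)<\delta$, take $\mathcal P=\emptyset$. Otherwise work in the affine hull of the support of $\mu$, and translate so that $o=0$. The origin is then an interior point of $\mathcal K$.

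The gauge of $\mathcal K$ is $f(x)=\sup_a a\cdot x$, where $a$ ranges over a countable dense subset of the polar set. For $E=\mathcal K$ we have $\bar x=0$, so $w_E=\mathbb E[f(X)\mid X\in\mathcal K]\le1$.

Let $g$ be an $(\varepsilon/2,\delta)$-sparsifier, and put $\mathcal P=\{g\le1+\varepsilon/2\}$. Outside the exceptional set, $x\in\mathcal K$ implies $x\in\mathcal P$, and $x\in\mathcal P$ implies $f(x)\le1+\varepsilon$. ∎

## C PROOFS FOR SECTION 5

*Proof of Theorem 5.1.* Let $X\sim P$, let $S$ be a uniformly random set of $s$ sensors, and let $V$ be $X$ with the sensors in $S$ redrawn. Denote the law of $V$ by $Q$. Let $\mathcal E$ be the event that $V$ is within $d_\infty$-distance $\gamma$ of some $(s,\varepsilon)$-fault of $X$.

*Step 1: a good score exists.* We claim that some $g^\star\in\mathcal G$ satisfies
$$P(g^\star>0)\le\xi,\qquad \mathbb P\big(\mathcal E,\ g^\star(V)\le\gamma\big)\le\xi. \tag{8}$$

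For each mode, convex duality gives
$$f_k(x):=d_\infty(x,\mathcal N_k)=\sup_{\|a\|_1\le1}\Big\{a\cdot x-\max_{y\in\mathcal N_k}a\cdot y\Big\}.$$
A countable dense set of slopes suffices. This family has width at most one under every measure on $B$.

Let $\mu_{k,S}$ be the product of the marginal of $\mu_k$ outside $S$ and the uniform law on $[0,1]^S$. It is log-concave. With $\delta=\omega\xi/(2\kappa)$, Theorem 4.4 provides a $(\gamma,\delta)$-sparsifier $g_{k,S}$ of $f_k$ under $\mu_{k,S}$.

Call $x\in\mathcal N_k$ *regular* if, for every $S$, we have $|f_k-g_{k,S}|\le3\gamma$ at all points of $B$ that agree with $x$ outside $S$. The difference $f_k-g_{k,S}$ is 2-Lipschitz. So one violation in such a fibre forces $|f_k-g_{k,S}|>\gamma$ on a part of the fibre of volume at least $\gamma^s$. By Fubini's theorem and a union bound over $S$,
$$P(\text{not regular})\le\kappa D^s\delta\gamma^{-s}=\xi/2 .$$

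For $l\ne k$, separation of convex sets gives an affine function $b_{kl}$ that is at most $0$ on $\mathcal N_k$ and at least $\Delta$ on $\mathcal N_l$, with slope of $\ell_1$-norm at most one. Define
$$g^\circ=\min_k\ \max\Big\{\max_Sg_{k,S},\ \max_{l\ne k}b_{kl}\Big\}-4\gamma .$$
Each group has at most $D^s\delta^{-C/\gamma^2}+K\le F$ pieces when $C_1$ is large enough.

Let $X\in\mathcal N_k$ be regular. Its own group is at most $3\gamma$ at $X$, so $g^\circ(X)\le-\gamma$. On $\mathcal E$ we have $f_k(V)\ge9\gamma$, and hence $g_{k,S}(V)\ge6\gamma$. For every other mode $l$,
$$b_{lk}(V)\ge\Delta-(\Delta-\varepsilon)-\gamma=9\gamma .$$
Thus $g^\circ(V)\ge2\gamma$ on $\mathcal E$.

It remains to make the slopes sparse. Replace each slope $a$ by the average of $r$ independent vectors, each equal to $\mathrm{sign}(a_d)e_d$ with probability $|a_d|$ and to zero with the remaining probability. At any fixed point of $B$, Hoeffding's inequality shows that some piece changes by $\gamma$ or more with probability at most $2KFe^{-r\gamma^2/2}\le\xi/4$. For some realization, these points have $(P+Q)$-measure at most $\xi/2$. That realization satisfies (8).

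*Step 2: empirical frequencies are accurate.* Each pass through line 3 removes a fraction at least $\zeta$ of all the negatives from $\{g\le\gamma\}$. So there are at most $1/\zeta$ passes.

Apart from the simpler initial case $g\equiv-\infty$, every event the algorithm can examine is given by one of two fixed Boolean formulas in at most $n=KF(1+\lceil1/\zeta\rceil)$ halfspaces. By Sauer's lemma, these events form a class of VC dimension $O(Dn\log n)$.

The positives are i.i.d. from $P$, and the negatives are i.i.d. from $Q$. Apply the VC uniform convergence theorem (Vershynin, 2018, §8.3) and the bounded differences inequality to each sample separately. With probability at least $1-\alpha$, all these empirical frequencies are within $\xi$ of their expectations, provided
$$M\ge C\xi^{-2}\big(Dn\log n+\log(2/\alpha)\big).$$
The assumed bound on $M$ implies this. We work on that event.

*Step 3: false alarms.* Each selected $g'$ has $P(g'>0)\le3\xi$. Hence $P(X\notin\widehat{\mathcal N})\le3\xi/\zeta=\alpha/2$.

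*Step 4: missed faults.* By (8), $\widehat P(g^\star>0)\le2\xi$. Since the loop has stopped, $\widehat Q(g\le\gamma<g^\star)<\zeta$. Together with Step 2 and (8), this gives
$$\mathbb P\big(\mathcal E,\ g(V)\le\gamma\big)\le\zeta+2\xi\le2\zeta. \tag{9}$$

Suppose that $x$ has a fault $x'\in\widehat{\mathcal N}$. Given $X=x$, with probability at least $D^{-s}\gamma^s=\omega$ the set $S$ contains all the corrupted sensors and $\|V-x'\|_\infty\le\gamma$. In that case $\mathcal E$ holds. Also $g(V)\le\gamma$, because $g$ is 1-Lipschitz or identically $-\infty$.

By (9), such states $x$ have probability at most $2\zeta/\omega=\alpha/2$. Combined with Step 3, this proves (i).

*Step 5: attribution.* Let $x'$ be a fault of a guarded state $x$, and let $g'$ be the score that supplies its suspects. Since $g'(x)\le0$, some group of $g'$ has all its pieces nonpositive at $x$. The piece chosen from that group is positive at $x'$, so it involves a sensor on which $x$ and $x'$ differ. The $K$ chosen pieces involve at most $Kr$ sensors in total. This proves (ii). ∎
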